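# OPTIMAL FINITE-SAMPLE BATCHING FOR BLACK-BOX MEANS UNDER A MOMENT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a model can be run only $K$ times, equal batches, uneven batches, overlapping batches and the cheap bootstrap are known to attain the same optimal large-sample confidence interval length. We show that the choice of runs becomes decisive once coverage is required at the actual sample size, and we determine the optimum. We treat models that return the expectation of an unknown function under the input distribution, with i.i.d. data and a known bound on a central moment of order $p\in(1,2]$. For $p=2$, the shortest level $1-\alpha$ interval has length of order $n^{-1/2}\alpha^{-1/\kappa}$, with constants depending on $K$. For worst-case expected length, the best batches fixed in advance give $\kappa=2K$, while randomly weighted batches give $\kappa=3K-1$. For fixed width, the best fixed batches give the median-of-means exponent $2\lceil K/2\rceil$, while weighted overlapping batches with one adaptive run give $2K-2$. No procedure, however adaptive or randomized, improves on $3K-1$ or $2K-2$. The runs of the cheap bootstrap give $\kappa=2$ for every $K$.

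## 1 INTRODUCTION

A batching method evaluates a model on several portions of a data set and turns the outputs into a confidence interval (CI). Its appeal for expensive models is that a handful of evaluations, or runs, is enough. He and Lam (2023, 2024) asked how a budget of $K$ runs is best spent. For a fixed model and a sample size tending to infinity, their answer is a tie. Equal, uneven and overlapping batches all lead to a $t_{K-1}$ interval of the same length, provided they can reproduce the full-sample estimate. So does the cheap bootstrap of Lam (2022).

The normal approximation behind this tie is not uniform. At every sample size there are inputs of bounded variance for which a few extreme observations dominate the batch estimates. This raises a question that the limit cannot answer: *If a CI must hold its level at the sample size in hand, what is the best use of $K$ runs?*

We answer it for models of the form $\psi(Q)=\int h\,dQ$, where $h$ is unknown and accessible only through runs. Some restriction on the tails is necessary (Bahadur and Savage 1956). We make the one customary in guaranteed Monte Carlo estimation: the $p$-th central moment of $h(X)$ is at most a known $\sigma^p$, where $1<p\le2$. For i.i.d. data, $K\ge2$, $n\ge2K$ and $\alpha\le1/4$, the optimal length is

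$$\sigma\, n^{1/p-1}\,\alpha^{-1/\kappa}$$

up to constants depending only on $K$ and $p$, with $\kappa$ as follows. A larger $\kappa$ means a shorter interval.

| Runs allowed | Worst-case expected length | Fixed width |
|---|---|---|
| Cheap bootstrap | $p$ | $p$ |
| Any batches fixed in advance | $pK$ | $p\lceil K/2\rceil$ |
| Any non-adaptive runs | $(p+1)K-1$ | $p\lceil K/2\rceil+\lfloor K/2\rfloor-1$ (†) |
| Any runs | $(p+1)K-1$ | $p(K-1)$ |

(†) For odd $K$, our upper and lower bounds on this length differ by a factor $\log^2(1/\alpha)$.

Equal batches are thus optimal in order among fixed batches, but two devices beat them by a power of $1/\alpha$. The first is randomization. With random batch sizes or weights, batches contaminated by extreme observations seldom agree with each other, so agreement is stronger evidence. The second is overlap combined with adaptivity. It lets $K$ runs reproduce, up to a constant, the error guarantee of the median of $2K-3$ batch means. The lower bounds in the last row allow each run to use an arbitrary distribution, chosen after inspecting the data and all earlier outputs.

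We next compare with earlier work. Schmeiser (1982) studies how length varies with the number of batches under normality. Lam and Liu (2023) bound the additive coverage error of the cheap bootstrap, and He et al. (2026) obtain higher-order accuracy with few runs. These results rest on approximations to the sampling law, whereas we require coverage over a whole moment class.

The standard batching tool for that requirement is the median of means (Nemirovsky and Yudin 1983; Alon et al. 1999; Bubeck et al. 2013), which supplies the fixed-width upper bound in the second row. Sharper estimators and intervals (Catoni 2012; Devroye et al. 2016; Minsker 2023; Hammouda et al. 2026) use individual observations or many batches, with no budget on runs. Huber (2014) randomly perturbs batch means to improve the constant in the median of means, and Jurečková (1981) studies tail exponents of location estimators under a given error law. Our adaptive scheme borrows the view of outliers as sparse errors (Candès and Tao 2005), the fact that one extra generic measurement identifies a sparse vector (Baron et al. 2009), and the idea of resolving a decoding list with side information (Guruswami 2003). To our knowledge, the exponents in the last two rows, and the lower bounds in all four, are new.

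Section 2 gives the setting and treats fixed batches. Sections 3 and 4 treat random and adaptive batches. Section 5 extends the constructions to dependent data and some nonlinear models. Section 6 treats the cheap bootstrap, and Section 7 concludes. Appendix A lists standard facts, and Appendix B proves the lower bounds of Sections 2–4.

## 2 OPTIMALITY AMONG BATCHING WITH FIXED BATCHES

Let $X_1,\ldots,X_n$ be i.i.d. from an unknown distribution $P$ on $\mathbb R$. The target is $\mu=\psi(P)$.

**Assumption 1** $\psi(Q)=\int h\,dQ$ for an unknown function $h$, and $E|h(X_1)-\mu|^p\le\sigma^p$ for known $\sigma>0$ and $p\in(1,2]$. Moreover, $K\ge2$, $n\ge2K$ and $0<\alpha\le1/4$.

A *procedure* sees the data and an independent random seed. It chooses distributions $Q_1,\ldots,Q_K$ one after another, observes each $\psi(Q_k)$, and reports a closed interval. All choices are measurable and may depend on $n,K,p,\sigma,\alpha$. (A run under which $h$ is not integrable returns 0, which never happens below.) We consider three nested classes.

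- In $\mathcal D_{\rm fix}$, each $Q_k$ is the empirical distribution of a deterministic set of indices. The sets may have any sizes and overlaps.
- In $\mathcal D_{\rm non}$, the $Q_k$ are arbitrary but are chosen before any output is seen.
- $\mathcal D_{\rm all}$ contains every procedure.

**Definition 1** A procedure is *valid* if it covers $\mu$ with probability at least $1-\alpha$ for every $(P,h)$ satisfying Assumption 1. For a class $\mathcal D$, let $L(\mathcal D)$ be the infimum, over valid procedures in $\mathcal D$, of the worst-case expected length. Let $W(\mathcal D)$ be the infimum of the numbers $W$ such that some valid procedure in $\mathcal D$ always has length at most $W$.

Put $s=\sigma n^{1/p-1}$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $K$ and $p$, and $\asymp$ means equality up to such constants. **In all proofs we rescale so that $s=1$**, that is, $\sigma^p=n^{p-1}$. We write $\xi_i=h(X_i)$.

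Form $2K$ disjoint *cells* of $m=\lfloor n/(2K)\rfloor$ observations each, and let $Z_i$ be the mean of the $\xi$'s in cell $i$. Since $m\ge n/(4K)$, Appendix A.1 gives

$$E|Z_i-\mu|^p\le C,\qquad P(|Z_i-\mu|\ge t)\le Ct^{-p}.\tag{1}$$

The same bounds hold for a mean of more than $m$ observations, and for a convex combination of the $Z_i$ chosen independently of the data.

**Theorem 1** Under Assumption 1,

$$L(\mathcal D_{\rm fix})\asymp s\,\alpha^{-1/(pK)},\qquad W(\mathcal D_{\rm fix})\asymp s\,\alpha^{-1/(p\lceil K/2\rceil)}.$$

Equal disjoint batches attain both orders.

*Proof.* Let $Y_k=(Z_{2k-1}+Z_{2k})/2$. The interval $[\min_kY_k-M,\ \max_kY_k+M]$ misses $\mu$ only if all $K$ errors exceed $M$. This has probability at most $CM^{-pK}$, and the expected length is at most $2M+C$. A median of the $Y_k$ errs by more than $M$ only if $\lceil K/2\rceil$ of them do, which has probability at most $CM^{-p\lceil K/2\rceil}$. Setting each probability bound equal to $\alpha$ gives the upper bounds. The lower bounds are in Appendix B.2. □

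## 3 OPTIMALITY OF BATCHING WITH RANDOM SIZES OR WEIGHTS

A fixed design can be defeated by a distribution whose rare large values are tuned to the batch sizes, so that they move every batch estimate by the same amount. Either of two randomizations prevents this tuning. Each is carried out independently for $k=1,\ldots,K$.

- *Random weights:* $Y_k=\gamma_kZ_{2k-1}+(1-\gamma_k)Z_{2k}$, with $\gamma_k$ uniform on $[0,1]$. This is one run at a weighted empirical distribution.
- *Random sizes:* $Y_k$ is the ordinary batch estimate from the first $n_k$ observations of cells $2k-1$ and $2k$, with $n_k$ uniform on $\{m+1,\ldots,2m\}$.

**Lemma 1** Suppose that Assumption 1 holds with $s=1$. Let $\ell,t\ge1$, and let $I$ be an interval of length at most $\ell$ at distance at least $t$ from $\mu$. Then

$$P(Y_k\in I)\le Ct^{-p}(\ell/t+\delta),$$

where $\delta=0$ for random weights and $\delta=1/n$ for random sizes.

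*Proof.* We may take $\mu=0$ and $I=[t,t+\ell]$.

With random weights, $Y_k\in I$ forces one of the two cell means to be at least $t$. Both exceed $t/2$ with probability at most $Ct^{-2p}\le Ct^{-p-1}$. Otherwise they differ by at least $t/2$, and given their values, $Y_k\in I$ has probability at most $2\ell/t$. The claim follows from (1).

With random sizes, let $S_i$ be the partial sums within the two cells. Call $i\in(m,2m]$ a *visit* if $S_i/i\in I$. Then $P(Y_k\in I)$ is the expected number of visits divided by $m$. By Appendix A.1, there is a visit with probability at most $Ct^{-p}$. If $i$ and $i+j$ are visits and $j\ge j_0:=4m\ell/t$, then

$$S_{i+j}-S_i\ge jt-2m\ell\ge jt/2 .$$

By the strong Markov property at the first visit, the expected number of visits given that there is one is at most

$$1+j_0+C\sum_{j_0\le j\le m}\frac{j\,n^{p-1}}{(jt)^p}\ \le\ 1+j_0+Cmt^{-p}(1+\log t)\ \le\ 1+Cm\ell/t .$$

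Here we used $j^{1-p}\le m^{2-p}/j$, $m/j_0\le t$ and $p>1$. □

Let $R=s+\max_kY_k-\min_kY_k$ and $\kappa_1=(p+1)K-1$. For a large constant $C_0\ge1$, define

$$CI_R=\big[\min_kY_k-MR,\ \max_kY_k+MR\big],\qquad M=C_0\,\alpha^{-1/\kappa_1}.$$

**Theorem 2** Under Assumption 1,

$$L(\mathcal D_{\rm all})\asymp L(\mathcal D_{\rm non})\asymp s\,\alpha^{-1/\kappa_1}.$$

With random weights, $CI_R$ is valid and attains this order. With random sizes, it does so whenever $\alpha\ge n^{-\kappa_1}$.

*Proof.* By (1), the expected length is at most $(2M+1)ER\le CM$.

Suppose that $CI_R$ misses $\mu$ and $2^i\le R<2^{i+1}$, where $i\ge0$. Then all $Y_k$ lie on one side of $\mu$, at distance at least $M2^i$ from it, and within $2^{i+1}$ of $Y_1$. Apply (1) to $Y_1$ and, given $Y_1$, apply Lemma 1 to the other estimates. The miss probability is at most

$$C\sum_{i\ge0}(M2^i)^{-pK}(1/M+\delta)^{K-1}.$$

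In both cases $1/M+\delta\le2\alpha^{1/\kappa_1}$. The sum is therefore at most $CC_0^{-pK}\alpha$, which is at most $\alpha$ for large $C_0$. The lower bound for $\mathcal D_{\rm all}$ is in Appendix B.4. □

The exponent reflects two costs of a miss. Every batch must be contaminated, at cost $M^{-pK}$. The contaminated estimates must also agree, at cost $M^{-(K-1)}$. A fixed design imposes only the first cost.

The same effect improves fixed-width intervals if the median is replaced by an estimator that favors tight clusters. With random weights, let $\hat\mu_R$ minimize

$$H(u)=\prod_{k=1}^K(s+|Y_k-u|).$$

**Theorem 3** Suppose that Assumption 1 holds, and let $\kappa_2=p\lceil K/2\rceil+\lfloor K/2\rfloor-1$. Then

$$c\,s\,\alpha^{-1/\kappa_2}\le W(\mathcal D_{\rm non})\le C\,s\,\alpha^{-1/\kappa_2}\log^2(1/\alpha).$$

For even $K$ the logarithmic factor can be omitted. An interval centered at $\hat\mu_R$ attains the upper bound.

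*Proof.* Take $\mu=0$ and $M\ge4$. If $|\hat\mu_R|>M$, the nearest integer $u$ satisfies $|u|\ge M-1$ and $H(u)\le2^KH(0)$. Fix an integer $u$ with $t=|u|\ge3$, and put $\rho_k=(1+|Y_k|)/(1+|Y_k-u|)$. We must bound the probability that $\prod_k\rho_k\ge2^{-K}$.

Give index $k$ type A if $|Y_k|<t/2$, type B if $|Y_k-u|<t/2$, and type O otherwise. For type O we have $\rho_k\le3$. Using (1), and Lemma 1 on unit intervals for type B, we get

$$E[\rho_k^p;\mathrm A]\le Ct^{-p},\qquad E[\rho_k^p;\mathrm B]\le Ct^{-1},\qquad E[\rho_k^p;\mathrm O]\le Ct^{-p},$$

$$E[\rho_k;\mathrm A]\le Ct^{-1},\qquad E[\rho_k;\mathrm B]\le Ct^{-p}\log t,\qquad E[\rho_k;\mathrm O]\le Ct^{-p}.$$

Fix an assignment of types, with $i$ indices of type A and $j$ of type B. If $j\le K/2$, Markov's inequality and the first line bound the probability by $Ct^{-p(K-j)-j}$. Otherwise $i<K/2$, and the second line gives $Ct^{-p(K-i)-i}\log^Kt$.

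The function $j\mapsto p(K-j)+j$ is strictly decreasing and equals $\kappa_2+1$ at $\lfloor K/2\rfloor$. Summing over assignments and over $u$ yields

$$P(|\hat\mu_R|>M)\le CM^{-\kappa_2}\log^KM.$$

For even $K$, the second case has $i\le K/2-1$, so its larger exponent absorbs the logarithm. Since $K/\kappa_2\le2$, the upper bounds follow. The lower bound is in Appendix B.5. □

## 4 OPTIMALITY OF ADAPTIVE OVERLAPPING BATCHES

We now use $N=2K-3$ cells and write $Z=(Z_1,\ldots,Z_N)$. One run returns $w\cdot Z$ for any probability vector $w$. The scheme has two rounds.

*First round.* For $0\le k\le K-3$, define $\Gamma_k\in\mathbb R^N$ by

$$\Gamma_{k,i}=(-1)^i\binom{N-1}{i-1}i^k .$$

Its entries sum to zero, because a finite difference of order $N-1$ annihilates polynomials of lower degree. Run the uniform weights $1_N/N$ and the weights $1_N/N+\varepsilon\Gamma_k$, with $\varepsilon>0$ small enough to keep them nonnegative. These $K-1$ runs reveal $AZ$, where $A$ has rows $1_N/N,\Gamma_0,\ldots,\Gamma_{K-3}$.

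For $S\subset\{1,\ldots,N\}$ with $|S|=K-2$, let $\mathcal E_S$ be the $(K-1)$-dimensional space of vectors that are constant outside $S$. The map $A$ is injective on $\mathcal E_S$. Indeed, suppose that $A(u1_N+x)=0$ with $x$ supported on $S$. The rows $\Gamma_k$ give a Vandermonde system that forces $x=0$, and the first row then forces $u=0$. So for each $S$ we can compute a unique *candidate* $Z^S\in\mathcal E_S$ with $AZ^S=AZ$.

*Second round.* Choose a probability vector $w$ such that

$$|w\cdot(Z^S-Z^{S'})|\ge c\,\|Z^S-Z^{S'}\|_\infty\quad\text{for all }S,S'.\tag{2}$$

To find one, let $D=\binom N{K-2}$, and consider the vectors proportional to $(1,t,\ldots,t^{N-1})$ for $t=1,\ldots,ND^2$. Any $N$ of them form a basis. Hence there is a constant $c$ such that, for each $x$, at most $N-1$ of them violate $|w\cdot x|\ge c\|x\|_\infty$. There are at most $D^2$ pairs $(S,S')$, so one of these vectors satisfies (2).

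Spend the last run on $w\cdot Z$. Let $\hat S$ minimize $|w\cdot(Z^S-Z)|$, and let $\hat\mu_A$ be the constant value of $Z^{\hat S}$ outside $\hat S$. This estimator does not use $\sigma$, $p$ or $\alpha$.

**Theorem 4** Suppose that Assumption 1 holds. Let $\Delta$ be the median of $|Z_1-\mu|,\ldots,|Z_N-\mu|$. Then $|\hat\mu_A-\mu|\le C\Delta$ for every data set, and

$$W(\mathcal D_{\rm all})\asymp s\,\alpha^{-1/(p(K-1))}.$$

An interval centered at $\hat\mu_A$ attains this order.

*Proof.* Let $S^*$ index the $K-2$ largest errors. Let $x\in\mathcal E_{S^*}$ equal $Z$ on $S^*$ and $\mu$ elsewhere, so that $\|Z-x\|_\infty=\Delta$. Since $A(Z^{S^*}-x)=A(Z-x)$ and $A$ is injective on each of the finitely many spaces $\mathcal E_S$, we have $\|Z^{S^*}-x\|_\infty\le C\Delta$. By (2) and the choice of $\hat S$,

$$c\|Z^{\hat S}-Z^{S^*}\|_\infty\le 2|w\cdot(Z^{S^*}-Z)|\le C\Delta .$$

Thus $\|Z^{\hat S}-x\|_\infty\le C\Delta$. As $|\hat S\cup S^*|\le2K-4<N$, some coordinate lies outside both sets. There $Z^{\hat S}$ equals $\hat\mu_A$ and $x$ equals $\mu$, which proves the first claim.

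The event $\Delta>M$ requires $K-1$ cell errors to exceed $M$. By (1) it has probability at most $CM^{-p(K-1)}$, which gives the upper bound. The lower bound is in Appendix B.6. □

For $K\ge4$ the three fixed-width exponents are distinct. Adaptivity is then necessary for the optimal width, although by Theorem 2 it cannot improve the order of the expected length.

## 5 EXTENSIONS TO DEPENDENT DATA AND NONLINEAR MODELS

Apart from the random-size variant, our constructions use only (1) and the independence of the cells. Suppose that the data are stationary, and that $s$ is a known bound on the $L^p$ error of a cell mean. Leave gaps of $r$ observations between cells. The joint law of the cells is then within total variation distance $2K\beta(r)$ of the product law, where $\beta$ is the absolute regularity coefficient (Yu 1994). The same intervals therefore keep their length bounds and have coverage at least $1-\alpha-2K\beta(r)$.

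Next let $\psi(Q)=\phi(\int h\,dQ)$, where $h$ satisfies the moment bound and $\phi$ is unknown, with difference quotients in $[1/\Lambda,\Lambda]$ for a known $\Lambda$. Applying $\phi$ to the batch estimates preserves (1) and Lemma 1, with constants that now also depend on $\Lambda$. The lower bounds persist because the class contains the linear models. Theorems 1–3 therefore hold for this class. The decoding step of Theorem 4 uses exact linearity, and we do not claim it here.

## 6 COMPARISON WITH THE CHEAP BOOTSTRAP

Let $\mathcal D_{\rm CB}$ consist of the procedures that run the full empirical distribution and $K-1$ independent bootstrap resamples of size $n$, and then apply any rule.

**Theorem 5** Under Assumption 1, $L(\mathcal D_{\rm CB})\asymp W(\mathcal D_{\rm CB})\asymp s\,\alpha^{-1/p}$.

*Proof.* The upper bounds follow from (1) and the first run alone. For the lower bounds we use the reduction and the convention on $M$ in Appendix B.1.

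A given observation appears exactly once in every resample with probability $(1-1/n)^{(n-1)(K-1)}\ge e^{-K}$. So the event $G$ that at least $ne^{-K}/2$ observations do so has probability at least $e^{-K}/2$.

Let $\xi_i-\mu$ equal $\pm nM$ with probability $M^{-p}/(4n)$ each, and zero otherwise. Take $\mu=\pm M$. Given resamples in $G$, with probability at least $cM^{-p}$ exactly one error is nonzero, its sign is opposite to that of $\mu$, and it appears once in every resample. All $K$ outputs are then zero. Validity gives

$$P\big(G,\ \pm M\notin CI(0)\big)\le C\alpha M^p$$

for each sign, where $CI(0)$ is the interval reported on zero outputs. For $M=c\alpha^{-1/p}$ with $c$ small, $CI(0)$ contains $[-M,M]$ with probability at least $e^{-K}/4$. Under $\xi\equiv0$ the expected length is therefore at least $cM$. □

## 7 CONCLUSION AND DISCUSSION

For black-box means under a known moment bound, we determined the order of the shortest finite-sample CI that $K$ runs can produce. Equal batches are optimal in order among fixed batches. Among all procedures they are suboptimal in expected length for every $K\ge2$, and in fixed width for every $K\ge4$. Random weights and adaptive overlap, respectively, attain the optimum.

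The gains concern small $\alpha$. We have not optimized the constants, and those of Section 4 may be very large, so we claim no numerical advantage at conventional levels. Open questions include the sharp dependence on $K$, the logarithmic gap in Theorem 3, and whether unweighted batches can attain the order in Theorem 4.

## A REVIEW OF SOME USEFUL RESULTS

### A.1 Moments of Sums

Let $S_j$ be the partial sums of independent centered variables whose $p$-th absolute moments are at most $\sigma^p$, with $1\le p\le2$. Then $E|S_j|^p\le2j\sigma^p$ (von Bahr and Esseen 1965). Doob's inequality gives $P(\max_{i\le j}|S_i|\ge t)\le2j\sigma^p/t^p$.

### A.2 Symmetric Infinitely Divisible Laws

For a symmetric Lévy measure $\nu$, let $J$ be the sum of the points, or *jumps*, of a Poisson process with intensity $\nu$, defined by symmetric truncation (Sato 1999). Splitting $\nu$ into symmetric parts splits $J$ into independent summands. For $0<p\le2$ and an independent centered normal variable $G$,

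$$E|J|^p\le\int|t|^p\,d\nu,\qquad P(|J+G|>1)\le\operatorname{Var}G+\int\min(1,t^2)\,d\nu .$$

For the first bound, condition on the jump magnitudes and use $(\sum t_i^2)^{p/2}\le\sum|t_i|^p$. For the second, bound the chance of a jump exceeding 1 in magnitude, and apply Chebyshev's inequality to the rest.

### A.3 Adaptive Linear Measurements

Let $\xi$ be a nondegenerate Gaussian vector. Suppose that we observe $y_k=u_k\cdot\xi$, where $u_k$ is a function of $y_1,\ldots,y_{k-1}$, and that the matrix $U(y)$ with rows $u_k$ has full row rank. Then the density of the observations at $y$ is the density of $U\xi$ at $y$, computed with $U=U(y)$ held fixed. Indeed, the two densities factor into the same successive conditional normal densities (see Traub et al. 1988). Averaging over the mean extends this to a Gaussian vector plus an independent vector.

## B MATH DETAILS

### B.1 Reductions

Call a procedure *reduced* if it never sees the data, and each run returns $w\cdot\xi$ for a probability vector $w\in\mathbb R^n$.

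**Lemma 2** Every valid procedure yields a reduced procedure in the same class with the following properties. If the $\xi_i$ are i.i.d. from a law $F$ with mean $\mu$ and $E|\xi_1-\mu|^p<\sigma^p$, it covers $\mu$ with probability at least $1-\alpha$. It also obeys the original bound on expected length or on width.

*Proof.* The reduced procedure draws $X_1,\ldots,X_n$ uniformly from $[0,1]$ as part of its seed. It simulates the original, answering a run $Q$ by $\sum_iQ(\{X_i\})\xi_i$. This is a known multiple of some $w\cdot\xi$.

To compare the two, draw $T_1,\ldots,T_r$ uniformly from $[0,1]$, and let $P$ be uniform on these points. Let the $h(T_j)$ be i.i.d. from $F$, and let $h=0$ elsewhere. With probability at least $1-n^2/r$, no point is sampled twice. Given this event, $(X,\xi)$ has the same law as in the simulation. The simulated runs are independent of the unsampled $T_j$, and so almost surely give them no mass. By induction, the simulated and real runs coincide.

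As $r\to\infty$, Assumption 1 holds with probability tending to one, and $\psi(P)\to\mu$. So for every $\epsilon>0$, the simulated interval comes within $\epsilon$ of $\mu$ with probability at least $1-\alpha$. Since it is closed, it covers $\mu$ with that probability. The bound on expected length passes to the limit by truncation, and the bound on width is immediate. □

From now on, procedures are reduced. We first note that $L(\mathcal D_{\rm all})\ge c$. Compare $\xi\equiv0$ with the law that equals $n$ with probability $1/(4n)$ and zero otherwise. The latter has mean $1/4$ and gives an all-zero sample with probability at least $3/4$. On zero outputs, the interval must therefore contain both $0$ and $1/4$ with probability at least $1-1/4-1/3$.

Each argument below fixes $M\ge1$, and finally takes $M=c\alpha^{-1/\kappa}$ with $c$ small and $\kappa$ the claimed exponent. If that value is below 1, the bound just proved already gives the claim.

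We next put the runs $w_1,\ldots,w_K$ into a normal form. Set $u_1=w_1$. For $k\ge2$, proceed as follows.

1. Replace $w_k$ by $w_k-w_1$, whose entries sum to zero.
2. If this lies in the span of $u_2,\ldots,u_{k-1}$, its output is already known. In that case, substitute a difference of two coordinate vectors outside the span.
3. Subtract a nearest point of the span in $\ell^1$, and scale the result to a vector $u_k$ with $\|u_k\|_1=1$.

The original outputs can be recovered successively from $y_k=u_k\cdot\xi$. We may therefore assume that the procedure observes $y=U\xi$ and reports $CI(y)$. The matrix $U$ is *normalized*: its rows have $\ell^1$ norm one, $U1_n=e_1$, and each $u_k$ with $k\ge2$ has $\ell^1$ distance one from the span of $u_2,\ldots,u_{k-1}$.

Let $a_i$ be the columns of $U$, and put

$$\lambda_i=\|a_i\|_1+1/n,\qquad v_i=a_i/\lambda_i .$$

Then $\sum_i\lambda_i=K+1$ and $\|v_i\|_1\le1$. Draw $K$ independent indices with probabilities $\lambda_i/(K+1)$, and let $V=(V_1,\ldots,V_K)$ be the matrix of the corresponding $v_i$. Put $d=(K+1)^{-K}/2$, and call $V$ *good* if $|\det V|\ge d$.

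**Lemma 3** For every normalized $U$, the matrix $V$ is good with probability at least $d$. If $V$ is good, the entries of $V^{-1}$ are at most $1/d$ in magnitude.

*Proof.* Let $r_1=1_n$. For $k\ge2$, duality between $\ell^1$ and $\ell^\infty$ gives $r_k\in[-1,1]^n$ with $u_k\cdot r_k=1$ and $u_j\cdot r_k=0$ for $2\le j<k$. Then $\det\big(U(r_1,\ldots,r_K)\big)=1$.

Every $K\times K$ minor of $(r_1,\ldots,r_K)$ is at most $K!$ in magnitude. By the Cauchy–Binet formula, $K!\sum_S|\det U_S|\ge1$, where $U_S$ runs over the $K$-column submatrices of $U$. Hence

$$E|\det V|=K!\,(K+1)^{-K}\sum_S|\det U_S|\ge2d .$$

By Hadamard's inequality, all minors of $V$ are at most 1 in magnitude. Both claims follow. □

### B.2 Lower Bounds in Theorem 1

For fixed batches, $U$ is deterministic and has at most $3^K$ distinct columns. By Lemma 3 and the pigeonhole principle, there are disjoint index sets $G_1,\ldots,G_K$ with the following properties. On $G_l$, the pair $(\lambda_i,v_i)$ takes a single value $(\lambda^{(l)},V_l)$. The resulting matrix $V$ is good, and $c\le|G_l|\lambda^{(l)}\le K+1$. Put $q=V^{-1}e_1$.

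Let $\xi_i-\mu$ be compound Poisson, with jumps $\pm Mq_l/\lambda^{(l)}$ at rate $\eta M^{-p}\lambda^{(l)}$ for each sign and each $l$. By Appendix A.2 and $\lambda^{(l)}\ge1/n$, its $p$-th absolute moment is at most $2K\eta d^{-p}n^{p-1}$. This is below $n^{p-1}$ for a small constant $\eta$.

Let $N_l^\pm$ count the jumps of type $(l,\pm)$ that fall in $G_l$. These counts are independent Poisson variables with means $\asymp M^{-p}$. Moreover,

$$y=\mu e_1+B+M\sum_l(N_l^+-N_l^-)q_lV_l,$$

where $B$ collects all other jumps and is independent of the counts.

*Expected length.* Under $\mu=\pm M$, one jump of the opposite sign in each $G_l$ gives $y=B$. This pattern of counts has probability at least $cM^{-pK}$. If $\alpha M^{pK}$ is small enough, validity forces $CI(B)\supset[-M,M]$ with probability at least $1/2$. Under $\mu=0$, all counts vanish with probability at least $c$, and again $y=B$. The expected length is therefore at least $cM$.

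*Fixed width.* Let $j=\lfloor K/2\rfloor$. The output $B+M\sum_{l\le j}q_lV_l$ arises under $\mu=0$ from $j$ jumps, and under $\mu=M$ from $K-j$ jumps. An interval shorter than $M$ misses one of these two means. So width below $M$ forces $\alpha\ge cM^{-p\lceil K/2\rceil}$. □

### B.3 A Distribution That Is Hard for Every Design

For random or adaptive runs, the distribution cannot be tuned to $U$. We use a law with truncated Cauchy-type jumps. The motivation is that all weighted averages of i.i.d. Cauchy variables have the same law, the stability property behind $\ell^1$ sketching (Indyk 2006).

Fix a large constant $b$, and then a small constant $\eta$. Define

$$g(x)=\eta\Big(\mathbf 1\{|x|\le b\}+\frac{M^{-p}\,\mathbf 1\{|x|\le bM\}}{\max(1,|x|)}\Big),$$

$$\nu(t)=\frac{\eta}{t^2}\Big(b^2\,\mathbf 1\{|t|\le bn\}+bM^{1-p}\,\mathbf 1\{|t|\le bMn\}\Big).$$

Let $F_M$ be the law of $J+\eta G$, where $J$ has Lévy density $\nu$ and $G$ is an independent standard normal variable. We have $\int|t|^p\nu(t)\,dt\le4\eta b^{p+1}n^{p-1}/(p-1)$. So for small $\eta$, every translate of $F_M$ satisfies the moment condition of Lemma 2. Note also that

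$$g(x)\ge cM^{-p-1}\quad\text{for }|x|\le bM.\tag{3}$$

Let $\Xi$ have i.i.d. coordinates with law $F_M$, and let $f_U$ be the continuous density of $U\Xi$ for a fixed normalized $U$. Suppose that $\xi=\mu1_n+\Xi$ and that the seed is fixed. By Appendix A.3, the outputs of an adaptive procedure then have density

$$y\mapsto f_{U(y)}(y-\mu e_1).\tag{4}$$

**Lemma 4** For each normalized $U$ there is a random vector $B$, with density $f_B$ and $P(\|B\|_\infty\le1)\ge1/2$, such that for every $y\in\mathbb R^K$ and $S\subset\{1,\ldots,K\}$,

$$f_U(y)\ge c\,E\int f_B\Big(y-\sum_{l\in S}x_lV_l\Big)\prod_{l\in S}g(x_l)\,dx_l .\tag{5}$$

The expectation is over the matrix $V$ of Lemma 3.

*Proof.* We have $x^2g(x)\le\eta\big(b^2\mathbf 1\{|x|\le b\}+bM^{1-p}\mathbf 1\{|x|\le bM\}\big)$. Since $\lambda_i\ge1/n$, it follows that $\lambda_i^2g(\lambda_it)\le\nu(t)$. So we can split off from $\Xi_i$ the jumps with Lévy density $\lambda_i^2g(\lambda_it)$. Writing $x=\lambda_it$, such a jump adds $xv_i$ to $U\Xi$, and the values $x$ have intensity $\lambda_ig(x)\,dx$. The total intensity over all $i$ is $(K+1)\int g\le C$.

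Let $B$ be the remaining, independent part of $U\Xi$. It has a continuous density because of its Gaussian component. Expand $f_U$ according to the number of jumps split off. Keeping only the term with exactly $|S|$ jumps gives (5).

Finally, $\nu(t)\le2\eta b^2/t^2$ and $\int\min(1,u^2t^2)t^{-2}dt=4|u|$. The rows of $U$ have $\ell^1$ norm one, so Appendix A.2 gives $P(\|B\|_\infty>1)\le K(\eta^2+8\eta b^2)\le1/2$. □

### B.4 Lower Bound in Theorem 2

Take $S=\{1,\ldots,K\}$ in (5), restrict to good $V$, and change variables to $\beta=y-Vx$. If $\|y\|_\infty\le3M$ and $\|\beta\|_\infty\le1$, then $\|x\|_\infty\le4KM/d\le bM$. By (3) and $|\det V|\le1$,

$$f_U(y)\ge cM^{-(p+1)K}\quad\text{for all normalized }U\text{ and all }\|y\|_\infty\le3M.\tag{6}$$

Let $\Omega=[-M,M]\times[-1,1]^{K-1}$, and let $Y$ be uniform on $\Omega$ and independent of the seed. Apply validity with noise $F_M$ and $\mu=\pm2M$. As $\Omega$ has volume $2^KM$, (4) and (6) give, for each sign,

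$$\alpha\ge cM^{-\kappa_1}P\big(\pm2M\notin CI(Y)\big).$$

If $\alpha M^{\kappa_1}$ is small enough, $CI(Y)$ therefore has length at least $4M$ with probability at least $1/2$.

Now use noise $F_1$, and draw $\mu$ uniformly from $[-M,M]$. For $y\in\Omega$, the event $|y_1-\mu|\le1$ has probability at least $1/(2M)$. By (4), and (6) applied to $F_1$, the output density averaged over $\mu$ is at least $c/M$ on $\Omega$. The output law thus dominates a constant multiple of the law of $Y$. Hence the expected length is at least $cM$ for some $\mu$. □

### B.5 Lower Bound in Theorem 3

Fix the seed, so that $U$ is fixed. Draw $V$ conditionally on being good, and put $q=V^{-1}e_1$ and $j=\lfloor K/2\rfloor$. Independently draw $B$, a variable $\Theta$ uniform on $[M,2M]$, and $\epsilon_1,\ldots,\epsilon_{2j}$ uniform on $[0,1]$. If $K$ is odd, also draw $\epsilon_K$ uniform on $[0,M]$. Define

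$$x_l=\epsilon_l+\Theta q_l\mathbf 1\{l\le j\},\qquad x'=x-\Theta q .$$

We claim that, given $V$, each of $x$ and $x'$ has density at most $CM^{\kappa_2}g^{\otimes K}$. Put $a=\max(1,M\max_{l\le j}|q_l|)\le M/d$.

- The block $(x_1,\ldots,x_j)$ has density at most $1/a$, and its entries are at most $3a$ in magnitude. On that range $g\ge cM^{-p}/a$. So its density is at most $CM^{pj}a^{j-1}g^{\otimes j}$.
- The next $j$ entries are uniform on $[0,1]$, where $g\ge\eta$.
- For odd $K$, the last entry has conditional density at most $1/M\le CM^pg$ on its support.

Multiplying these bounds proves the claim for $x$. For $x'$, exchange the roles of the two blocks. By (5), the law of $U\Xi$ dominates $cM^{-\kappa_2}$ times the law of $B+Vx$, and likewise for $B+Vx'$.

Draw $\mu$ independently and uniformly from $[-M,M]$. Then

$$\mu e_1+B+Vx=(\mu+\Theta)e_1+B+Vx' .$$

On this common output, an interval shorter than $M$ misses $\mu$ or $\mu+\Theta$. Given all other variables, each of these two means has density at most three times the uniform density on $[-3M,3M]$. So the miss probability, averaged over that range of means and over the seed, is at least $cM^{-\kappa_2}$. Width below $M$ therefore forces $\alpha\ge cM^{-\kappa_2}$. □

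### B.6 Lower Bound in Theorem 4

Fix the seed, and write $y=(y_1,z,\omega)$, where $z\in\mathbb R^{K-2}$ holds the *middle* coordinates. The matrix $U$ depends on $y$ only through $(y_1,z)$. Fix these with $\|z\|_\infty\le M$, and let $\pi$ be the measure $f_U(\tau,z,\omega)\,d\tau\,d\omega$ on the plane. We will use $K-2$ jumps to explain $z$, and explain the last output in two different ways with one more large jump.

*Arranging the columns.* If $V$ is good, Laplace expansion shows that some maximal minor of its middle rows has magnitude at least $d/K^2$. (For $K=2$ the empty minor is 1.) Suppose that it is the minor of $V_3,\ldots,V_K$. For $l=1,2$, subtract from $V_l$ the combination of $V_3,\ldots,V_K$ that cancels its middle coordinates, and call the result $(\tau_l,0,\omega_l)$. These entries are bounded by $C$, and $|\tau_1\omega_2-\tau_2\omega_1|\ge d$.

Call such a $V$ *arranged* if also $|\omega_1|\le|\omega_2|$. Every good matrix has an arranged permutation of its columns, so $V$ is arranged with probability at least $d/K!$. In that case $r=\omega_1/\omega_2$ satisfies

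$$|r|\le1,\qquad|\tau_1-r\tau_2|\ge c_1.\tag{7}$$

*Explaining $z$.* Apply (5) with $S=\{1,\ldots,K\}$ and arranged $V$. Change variables from $(\tau,\omega,x_3,\ldots,x_K)$ to $\beta=(\tau,z,\omega)-Vx$. The Jacobian is the above minor, of magnitude at most 1. After this change,

$$(\tau,\omega)=o+x_1(\tau_1,\omega_1)+x_2(\tau_2,\omega_2),\tag{8}$$

where $o$ depends only on $V,\beta,z$. Restrict to $\|\beta\|_\infty\le1$ and $|x_1|,|x_2|\le3M$. Then $|\tau|$ and $|x_3|,\ldots,|x_K|$ are at most $C_1M$, where $C_1$ does not depend on $b$. We take $b\ge C_1$.

Let $V$ be conditioned on being arranged, and let $\beta$ be an independent copy of $B$ conditioned on $\|B\|_\infty\le1$. By (3), $\pi$ dominates $cM^{-(p+1)(K-2)}$ times the image under (8) of their joint law multiplied by $g(x_1)g(x_2)\,dx_1dx_2$ on $[-3M,3M]^2$. Taking $S=\{2,\ldots,K\}$ gives the same statement with $x_1=0$ and the measure $g(x_2)\,dx_2$.

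*Two explanations of the last output.* Draw independently $\Theta$ uniform on $[M,2M]$ and $\epsilon$ uniform on $[0,1]$. Consider

$$(x_1,x_2)=(\Theta,\epsilon)\qquad\text{and}\qquad(x_1,x_2)=(0,\ r\Theta+\epsilon).$$

The first pair has density at most $CM^pg(x_1)g(x_2)$. In the second, $x_2$ has density at most $1/\max(1,|r|M)$ and magnitude at most $3\max(1,|r|M)$. Its density is thus at most $3/\max(1,|x_2|)\le CM^pg(x_2)$ on its support. So $\pi$ dominates $cM^{-(p+1)(K-2)-p}$ times the law of the point (8) under either choice.

The two points have the same $\omega$. By (7), their values of $\tau$ differ by at least $c_1M$. If the width is below $c_1M$, the interval $CI(y_1,z,\omega)$ misses $y_1-\tau$ for at least one of them. Hence

$$\pi\big\{|\tau|\le C_1M,\ y_1-\tau\notin CI(y_1,z,\omega)\big\}\ge cM^{-(p+1)(K-2)-p}.\tag{9}$$

*Integration.* Draw $\mu$ uniformly from $[-2C_1M,2C_1M]$. In (4), substitute $\tau=y_1-\mu$, and keep only $|y_1|\le C_1M$ and $\|z\|_\infty\le M$. By (9), the average miss probability is at least

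$$cM^{K-2}M^{-(p+1)(K-2)-p}=cM^{-p(K-1)} .$$

This holds for every seed. Width below $c_1M$ therefore forces $\alpha\ge cM^{-p(K-1)}$. □
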